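# MULTIPLICATIVE CENSORING: MINIMAX ESTIMATION OF THE $L_p$-NORMS OF A DENSITY AND ITS DERIVATIVES OVER HÖLDER BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- A density $f$ on $[0,1]$ is observed through a multiplicatively censored sample. We determine, up to constants, the minimax risk for estimating $\|f^{(m)}\|_p$ for every $m\ge0$ and $1\le p<\infty$. We assume a boundary condition on $f$, and that $f^{(m)}$ lies in a known Hölder ball of smoothness $s>0$ and sufficiently large radius. There are four regimes. One is caused by the zeros of $f^{(m)}$: it excludes the rate $n^{-1/2}$, whatever the value of $s$, when $m\ge1$ and $p\le m+3/2$ is not an even integer. We also find the rates for the entropy and, for non-even $p$, for the $L_p$-distance to a reference. The last result holds in Gaussian white noise too, where the rate is $(\ln n/n)^{s/(2s+1)}/\ln n$. This closes the logarithmic gap left over Hölder balls by Lepski, Nemirovski and Spokoiny.

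**Key-Words:**

- *multiplicative censoring; nonsmooth functionals; density derivatives; wavelets; polynomial approximation; minimax rates.*

**AMS Subject Classification:**

- 62G05, 62G20, 62C20.

## 1. INTRODUCTION

In the multiplicative censoring model of Vardi [18], the data are

$$Y_i=U_iX_i,\qquad i\in\{1,\dots,n\}. \tag{1.1}$$

The variables $U_1,X_1,\dots,U_n,X_n$ are independent and hidden. Each $U_i$ is uniform on $[0,1]$, and each $X_i$ has an unknown density $f$ on $[0,1]$.

Abbaszadeh, Chesneau and Doosti [1] estimated the curve $f^{(m)}$ by wavelets, with a view to finding bumps and changes of convexity. When $f^{(m)}$ has Hölder smoothness $s$, their linear estimator has $L_p$-error $O(n^{-s/(2s+2m+3)})$. The strength of such features is measured by numbers: the total variation $\|f'\|_1$, the roughness $\|f''\|_p$, or the distance $\|f^{(m)}-f_0^{(m)}\|_p$ to a reference shape. We ask how accurately these numbers can be estimated.

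Smooth functionals are well understood. For uncensored data, see [2] for integrated squared derivatives and [3], [14] for smooth integral functionals. For quadratic functionals in deconvolution, see [4].

Less is known for nonsmooth functionals, even without censoring. In Gaussian white noise, Lepski, Nemirovski and Spokoiny [15] estimated the $L_1$-norm over a Hölder ball at the rate $(n\ln n)^{-s/(2s+1)}$. Their lower bound is smaller by a power of $\ln n$. Han, Jiao and Mukherjee [12] proved that this rate is exact for non-even $p$ over Besov balls $B^s_{r,\infty}$ with $p\le r<\infty$. Norms and entropy of a directly observed density are studied in [11] and [13]. To our knowledge, the exact rate over Hölder balls has remained unknown, as have the rates for non-even norms of derivatives or of indirectly observed densities.

This paper contains three results, all over Hölder balls with known parameters.

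1. For non-even $p$, the $L_p$-distance to a reference can be estimated exactly $\ln n$ times more accurately than the usual sup-norm rate (Theorem 4.1). In white noise, this improves the upper bound of [15] and [12] by the factor $(\ln n)^{1/(2s+1)}$, and no further improvement is possible.
2. Under a boundary condition, and for a large enough radius, we find the minimax rate for $\|f^{(m)}\|_p$ in (1.1) for all $m$, $s$ and finite $p$ (Theorem 4.2). For $m\ge1$, the theorem also covers uncensored samples.
3. Under the same conditions, we find the minimax rate for the entropy of $f$ in (1.1) (Theorem 4.3).

Several tools are borrowed. The unbiased coefficient estimators come from [1], and expansions around a pilot estimator from [3] and [14]. Polynomial approximation and priors with matching moments come from [15] and [5], and priors with an additional moment constraint from [12] and [13]. There are two new ingredients. The first is a truncated power series in a variable that marks the resolution level (Proposition 5.1). The second is a bound on the ordered wavelet coefficients of a power of a Hölder function (Proposition 5.2).

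Section 2 fixes the basis and the function classes. Section 3 constructs the estimators, Section 4 states the results, and Section 5 proves them.

## 2. WAVELETS AND HÖLDER BALLS

### 2.1. Wavelets

Unless stated otherwise, norms and integrals in $x$ are taken over $[0,1]$. We write $\|u\|_{(i)}$ for the $L_2$-Sobolev norm of order $i$.

We use the orthonormal wavelet basis of the interval from [6], with scaling functions $\phi_{j,k}$ and wavelets $\psi_{j,k}$, where $j\ge\tau$ and $0\le k<2^j$. It is chosen of class $\mathcal C^N$ with at least $N$ vanishing moments, where $N>s+m+3$. Let $P_j$ be the projection on the span of the $\phi_{j,k}$, and put $u_{j,k}=\int u\psi_{j,k}$.

The functions $\phi_{j,k}$ and $\psi_{j,k}$ are supported within $C2^{-j}$ of $k2^{-j}$, and their $i$-th derivatives are $O(2^{j(i+1/2)})$. For integers $0\le i<N$,

$$\|u\|_{(i)}^2\asymp\|P_\tau u\|_2^2+\sum_{j\ge\tau}\sum_k2^{2ji}|u_{j,k}|^2. \tag{2.1}$$

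See [10, Chapter 4] for these facts and for (2.2) below.

### 2.2. Hölder balls

Let $s>0$ and $s_0=\lceil s\rceil-1$. A function $u$ on $\mathbb R$ belongs to $\mathcal H^s(M)$ if $|u^{(i)}|\le M$ for $0\le i\le s_0$ and

$$|u^{(s_0)}(x)-u^{(s_0)}(y)|\le M|x-y|^{s-s_0}.$$

A function on $[0,1]$ belongs to $\mathcal H^s(M)$ if it has such an extension. In that case

$$|u_{j,k}|\le C2^{-j(s+1/2)},\qquad \|u-P_ju\|_\infty\le C2^{-js}. \tag{2.2}$$

Let $\mathcal F_m^s(M)$ be the set of densities $f$ on $[0,1]$ with $f^{(m)}\in\mathcal H^s(M)$ that satisfy the following boundary condition.

**(A)** If $m\ge1$, then $f^{(v)}(0)=f^{(v)}(1)=0$ for $0\le v<m$. If $m=0$, the extension of $f$ in $\mathcal H^s(M)$ can be chosen nonnegative.

On this class, $f\le M$ and $1\le\|f^{(m)}\|_p\le M$.

## 3. ESTIMATORS

### 3.1. Wavelet methodology

We treat three models together. Each has an unknown function $\theta$ in a class $\Theta$, and a degree of ill-posedness $\nu$.

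- The *censored model* ($\beta=1$) is (1.1). The *direct model* ($\beta=0$) is $Y_i=X_i$. In both, $\theta=f^{(m)}$ with $f\in\mathcal F^s_m(M)$, and $\nu=m+\beta$.
- The *white noise model* is $dZ(x)=\theta(x)\,dx+n^{-1/2}d\mathcal B(x)$ on $[0,1]$, where $\mathcal B$ is a Brownian motion. Here $\Theta=\mathcal H^s(M)$ and $\nu=0$.

Put $D=2s+2\nu+1$ and $L=\ln n$. Choose an integer $j_0$, and define $H$ and $A$, by

$$H=2^{-j_0}\asymp(L/n)^{1/D},\qquad A=H^s .$$

Thus $(nH^{2\nu+1})^{-1}\asymp A^2/L$.

**Linear statistics.** In the two sampling models, let $g$ be the density of $Y_1$. For a possibly complex function $u$ of class $\mathcal C^{m+1}$, set

$$\mathcal Tu(y)=(-1)^m\big(u^{(m)}(y)+\beta yu^{(m+1)}(y)\big).$$

Then

$$\mathbb E\,\mathcal Tu(Y_1)=\int u\theta,\qquad \mathbb E|\mathcal Tu(Y_1)|^2\le C\|u\|_{(\nu)}^2. \tag{3.1}$$

For the identity, integrate out $U_1$ and then integrate by parts using (A). For the inequality, use $f\le M$ if $\beta=0$. If $\beta=1$, use $\|u^{(m)}\|_\infty\le C\|u\|_{(m+1)}$ and $g(y)=\int_y^1x^{-1}f(x)\,dx\le1/y$.

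Form four disjoint subsamples of size $\lfloor n/4\rfloor$. Let $\hat S_i(u)$ be the mean of $\mathcal Tu$ over subsample $i$. The linear estimator of [1] at level $j$ is

$$\hat\theta_{i,j}=\sum_k\hat S_i(\phi_{j,k})\phi_{j,k}.$$

**Pilot.** Fix a finite subset of $\Theta$ that is an $A$-net for the uniform norm. Let $\tilde\theta$ be an element of it closest to $\hat\theta_{1,j_0}$, and put $\Delta=\theta-\tilde\theta$. We show in Section 5 that, for a known constant $C_1\ge1$,

$$\mathbb P(\Omega_n^c)\le Cn^{-2},\qquad\text{where }\ \Omega_n=\{\|\Delta\|_\infty\le C_1A\}. \tag{3.2}$$

**Unbiased powers.** Draw an independent Poisson variable $\mathcal N$ with mean $n'=n/8$. Using the first $\mathcal N$ observations of subsample 4, put

$$\mathcal E(u)=\prod_{i\le\mathcal N}\big(1+\mathcal Tu(Y_i)/n'\big).$$

The subsample is too short with exponentially small probability, and then we take $\mathcal E=1$. In the analysis we treat it as infinite, which gives

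$$\mathbb E\,\mathcal E(u)=e^{\int u\theta},\qquad \mathbb E|\mathcal E(u)|^2\le\exp\Big(2\,\mathrm{Re}\!\int u\theta+\frac Cn\|u\|_{(\nu)}^2\Big). \tag{3.3}$$

Define the statistics $V_k(u)$ by

$$e^{-t\int u\tilde\theta}\,\mathcal E(tu)=\sum_{k\ge0}\frac{t^k}{k!}V_k(u).$$

By (3.3) and Cauchy's formula, $V_k(u)$ has mean $(\int u\Delta)^k$ given the pilot.

In white noise, add and subtract an independent copy of the noise. This gives two independent observations $Z_1,Z_4$ with noise level $(n/2)^{-1/2}$. Take $\hat S_1(u)=\int u\,dZ_1$ and $\mathcal E(u)=\exp(\int u\,dZ_4-n^{-1}\int u^2)$. Then (3.3) holds again.

### 3.2. Main estimators

Let $I_x=[-C_1A,C_1A]$. When $\theta$ is itself the density ($m=0$), intersect this interval with $[-\tilde\theta(x),\infty)$. On $\Omega_n$ we have $\Delta(x)\in I_x$.

Given continuous functions $G_x$ on $I_x$ that depend only on the pilot, we first estimate $\int G_x(\Delta(x))\,dx$. Let $K=\lfloor\varepsilon L\rfloor$, where $\varepsilon\in(0,1)$ is a small constant, and let $\Lambda$ be a large fixed integer. Define

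$$\Pi_0(x,y)=\sum_k\phi_{j_0,k}(x)\phi_{j_0,k}(y),\qquad \Pi_l(x,y)=\sum_k\psi_{j_0+l-1,k}(x)\psi_{j_0+l-1,k}(y)\quad(l\ge1),$$

and, for $z\in\mathbb C$,

$$u_{x,z}=\sum_{l=0}^{\Lambda K}z^l\,\Pi_l(x,\cdot).$$

Let $Q_x(t)=\sum_{k\le K}a_k(x)t^k$ be the best uniform approximation of $G_x$ on $I_x$ of degree at most $K$. We expand in powers of $z$ and keep only the first terms:

$$\sum_{k\le K}a_k(x)V_k(u_{x,z})=\sum_{l\ge0}\hat c_l(x)z^l,\qquad \hat R[G]=\int\sum_{l=0}^{\Lambda K}\hat c_l(x)\,dx. \tag{3.4}$$

The *basic estimator* of $\int\Phi(x,\theta(x))\,dx$ is

$$\hat T_{bas}=\int\Phi(x,\tilde\theta(x))\,dx+\hat R[G],\qquad G_x(t)=\Phi(x,\tilde\theta(x)+t)-\Phi(x,\tilde\theta(x)). \tag{3.5}$$

For $\Phi(t)=|t|^p$ with $p>1$, in the sampling models, we also treat the linear and quadratic terms separately. Put $w=\Phi'(\tilde\theta)$. Put $W=\Phi''(\tilde\theta)$ if $p\ge2$ and $W=0$ otherwise, and let $\bar W=P_{j_0}W$.

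Obtain $w^\flat$ from $w$ by deleting, at each level $j\ge\tau$, the

$$k_j=\min\big(2^j,\lfloor2^{jD}/n\rfloor\big)$$

wavelet coefficients of *largest* modulus. Only finitely many coefficients remain. Choose $j_1$ with $2^{j_1}\asymp n^{2/(2D-1)}$, and let $\hat\Delta^{[i]}=\hat\theta_{i,j_1}-P_{j_1}\tilde\theta$. The *corrected estimator* of $\int|\theta|^p$ is

$$\hat T_{cor}=\int\Phi(\tilde\theta)+\Big(\hat S_2(w^\flat)-\int w^\flat\tilde\theta\Big)+\frac12\int\bar W\hat\Delta^{[2]}\hat\Delta^{[3]}+\hat R[G], \tag{3.6}$$

where now

$$G_x(t)=\Phi(\tilde\theta(x)+t)-\Phi(\tilde\theta(x))-w(x)t-\tfrac12\bar W(x)t^2 .$$

Finally, each estimator is projected on the smallest closed interval containing all values of its target over $\Theta$. To estimate a norm, we take the $p$-th root.

**Remark 3.1.** The truncation in (3.4) allows a monomial to contain many factors from coarse levels but few from fine ones. It therefore removes bias by using levels far beyond $j_0$, at a variance cost that is only exponential in $K$.

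## 4. RESULTS

For a functional $T$, let

$$\mathcal R_n(T)=\inf_{\hat T}\sup_{\theta\in\Theta}\big(\mathbb E(\hat T-T(\theta))^2\big)^{1/2}.$$

Throughout, $s>0$ and $1\le p<\infty$. The parameters $m,s,p,M$ are fixed and known, and $n\to\infty$.

**Theorem 4.1** ($L_p$-distances)**.** *Suppose that $p$ is not an even integer. In the censored or direct model, let $m\ge0$ and $b=f_0^{(m)}$, where $f_0\in\mathcal F_m^s(M/2)$ is known. In the white noise model, let $M>0$ and $b=0$. Then*

$$\mathcal R_n\big(\|\theta-b\|_p\big)\asymp\frac1{\ln n}\Big(\frac{\ln n}{n}\Big)^{s/(2s+2\nu+1)}.$$

*The upper bound is attained by $\hat T_{bas}^{1/p}$, and it holds for every known $b\in\mathcal H^s(M)$.*

Call $p$ *regular* if it is an even integer, or if $m=0$ and $p$ is an integer. Put

$$(\kappa,q)=(1,\ p)\ \text{ if }m\ge1,\qquad(\kappa,q)=(2,\ 2p-1)\ \text{ if }m=0.$$

**Theorem 4.2** ($L_p$-norms)**.** *Consider the censored model with $m\ge0$, or the direct model with $m\ge1$. Exclude the trivial case $(m,p)=(0,1)$. There is $M_0=M_0(m,s)$ such that the following holds for $M\ge M_0$.*

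*If $p$ is not regular, then*

$$\mathcal R_n\big(\|f^{(m)}\|_p\big)\asymp\frac{(\ln n/n)^{ps/(2s+2\nu+1)}}{(\ln n)^{\kappa p}}+\lambda_n\,n^{-\frac{s+q}{2s+2\nu+1}}+n^{-\frac{4s}{4s+4\nu+1}}+n^{-\frac12}, \tag{4.1}$$

*where $\lambda_n=\sqrt{\ln n}$ if $q=\nu+1/2$, and $\lambda_n=1$ otherwise.*

*If $p$ is regular, the same holds with the first two terms deleted.*

*The rate is attained by $\hat T_{bas}$ if $p=1$, and by $\hat T_{cor}^{1/p}$ if $p>1$.*

The four terms of (4.1) have different origins.

- The first comes from intervals on which $f^{(m)}$ is almost zero.
- The second comes from a single isolated zero of $f^{(m)}$, which is simple if $m\ge1$ and double if $m=0$.
- The third is the rate for quadratic functionals, familiar from [2] and [4].
- The fourth is the parametric rate.

Comparing the exponents gives the following consequence.

**Corollary 4.1.** *In Theorem 4.2, suppose that $p$ is not regular. The minimax risk is of order $n^{-1/2}$ if and only if*

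$$q>\nu+\tfrac12,\qquad s\ge\nu+\tfrac14\qquad\text{and}\qquad(p-1)s\ge\nu+\tfrac12 .$$

*Under censoring, the first condition is $p>5/4$ for $m=0$, and $p>m+3/2$ for $m\ge1$.*

**Theorem 4.3** (Entropy)**.** *In the censored model with $m=0$ and $M\ge M_0(0,s)$,*

$$\mathcal R_n\Big(\int f\ln f\Big)\asymp\frac1{(\ln n)^2}\Big(\frac{\ln n}{n}\Big)^{s/(2s+3)} .$$

*The rate is attained by $\hat T_{bas}$.*

**Remark 4.1.** The difficulty is not monotone in $p$. For $\|f'\|_p$ under censoring, with $s\ge3$, Theorem 4.2 gives the following rates.

| $p$ | $1$ | $3/2$ | $2$ | $9/4$ | $5/2$ | $3$ |
|---|---|---|---|---|---|---|
| Rate | $\frac{(\ln n/n)^{s/(2s+5)}}{\ln n}$ | $n^{-\frac{s+3/2}{2s+5}}$ | $n^{-\frac12}$ | $n^{-\frac{s+9/4}{2s+5}}$ | $\sqrt{\frac{\ln n}{n}}$ | $n^{-\frac12}$ |

**Remark 4.2.** Proposition 5.1 and Jackson's theorem also give the upper bound of Theorem 4.1 for $\int\Phi(\theta)$ with any Lipschitz $\Phi$. This includes the excess mass $\int(f-t)_+$ used in bump hunting.

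**Perspectives.** The estimators use $s$ and $M$, and we make no claim about adaptation, sharp constants or finite sample behaviour. Besov balls $B^s_{r,\infty}$ with $r<\infty$ need a separate study: comparison with [12] shows that the logarithmic factor already changes there in white noise.

## 5. PROOFS

The letters $c$ and $C$ stand for positive constants that do not depend on $n$ or $\theta$, and $n$ is large.

We first check (3.2). The variables $\mathcal T\phi_{j_0,k}(Y_i)$ are bounded by $CH^{-\nu-1/2}$ and have variance at most $CH^{-2\nu}$. Since $nH\ge L$, Bernstein's inequality and a union bound show that all coefficient errors are at most $CH^{-\nu}\sqrt{L/n}$, with probability $1-O(n^{-2})$. In white noise, use the Gaussian tail bound. With (2.2), we get $\|\hat\theta_{1,j_0}-\theta\|_\infty\le CA$, and (3.2) follows.

The final estimators are bounded. Hence $\Omega_n^c$ and the event that $\mathcal N$ is too large add only $O(1/n)$ to the risk. For upper bounds we therefore condition on a pilot in $\Omega_n$, and write $\|\cdot\|_*$ for the conditional root mean square.

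We begin with three auxiliary results.

**Proposition 5.1.** *Let $B(x)=\sup_{I_x}|G_x|$ and $e_K=\sup_x\sup_{I_x}|G_x-Q_x|$. For every $\alpha>0$, the constants $\Lambda$ and $\varepsilon$ can be chosen so that, on $\Omega_n$,*

$$\Big\|\hat R[G]-\int G_x(\Delta(x))\,dx\Big\|_*\le e_K+Cn^{-c}\|B\|_1+Cn^{\alpha}H^{1/2}\|B\|_2 .$$

**Proposition 5.2.** *Let $u\in\mathcal H^s(M)$ on $\mathbb R$ and $\mu>0$. Let $w$ be $|u|^\mu$ or $|u|^\mu\operatorname{sgn}u$. Let $\kappa=1$, or let $\kappa=2$ and assume $u\ge0$ on $\mathbb R$. Put*

$$\sigma=s\min(\mu,1),\qquad\gamma=(\sigma-\kappa\mu)_+ .$$

*Let $w^*_{j,k}$ be the $k$-th largest modulus among the wavelet coefficients of $w$ at level $j$. Then, uniformly in $u$,*

$$w^*_{j,k}\le C\,2^{-j(\sigma+1/2)}(2^j/k)^{\gamma},\qquad1\le k\le2^j. \tag{5.1}$$

Related regularity results for powers and roots are in [16] and [9]. The local scale $\rho$ in the proof is borrowed from [8].

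**Lemma 5.1.** *Consider one of the following cases:*

- *(i) $\Phi(t)=|t|^p$ on $\mathbb R$, with $p$ not an even integer and $\kappa=1$;*
- *(ii) $\Phi(t)=t^p$ on $[0,\infty)$, with $p$ not an integer and $\kappa=2$;*
- *(iii) $\Phi(t)=t\ln t$ on $[0,\infty)$, with $p=1$ and $\kappa=2$.*

*For all large $K$, the following statements hold.*

*(a) On any interval of length $\ell$ in its domain, $\Phi$ is within $C(\ell/K^\kappa)^p$ of a polynomial of degree at most $K$.*

*(b) There are probability measures $\pi_0,\pi_1$ on $[-1,1]$, carried by $[0,1]$ if $\kappa=2$, with the same first $K$ moments and such that*

$$\int\Phi\,d(\pi_1-\pi_0)\ge cK^{-\kappa p},\qquad\int|t|^p\,d\pi_i\le CK^{-\kappa p}.$$

**Proof of Proposition 5.1:** By Bernstein's inequality for ellipses [7], a polynomial of degree at most $K$ bounded by $1$ on $[0,1]$ is bounded by $6^K$ on the unit disc. Since $|Q_x|\le2B(x)$ on $[0,A]$, Cauchy's formula gives

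$$|a_k(x)|\le2\cdot6^KB(x)A^{-k}. \tag{5.2}$$

The constants $C_2$ and $C_3$ below do not depend on $\varepsilon$.

*Bias.* Let $\Delta_l(x)=\int\Pi_l(x,y)\Delta(y)\,dy$. We have $|\Delta_l|\le CA2^{-ls}$ for all $l\ge0$. For $l=0$ this follows from $\Omega_n$. For $l\ge1$ it follows from (2.2), because $\Delta\in\mathcal H^s(2M)$. Hence

$$\Delta(x,z)=\sum_{l\ge0}z^l\Delta_l(x)$$

is analytic in $|z|<2^s$, is bounded by $CA$ on $|z|\le2^{s/2}$, and equals $\Delta(x)$ at $z=1$.

Write $Q_x(\Delta(x,z))=\sum_lc_l(x)z^l$. By (5.2) and Cauchy's formula on $|z|=2^{s/2}$,

$$|c_l(x)|\le C_2^KB(x)2^{-ls/2}.$$

The coefficient $c_l$ involves only $\Delta_0,\dots,\Delta_l$. Therefore $\hat c_l(x)$ is unbiased for $c_l(x)$ when $l\le\Lambda K$. Choose $\Lambda$ with $2^{\Lambda s/2}\ge2C_2$. Then

$$\Big|Q_x(\Delta(x))-\sum_{l\le\Lambda K}c_l(x)\Big|\le C2^{-K}B(x).$$

The bias of $\hat R[G]$ is thus at most $e_K+C2^{-K}\|B\|_1$.

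*Variance.* We have $\|\Pi_l(x,\cdot)\|_{(\nu)}\le C(2^l/H)^{\nu+1/2}$. On the smaller circle $|z|=2^{-\nu-1}$, it follows that

$$n^{-1}\|u_{x,z}\|_{(\nu)}^2\le CA^2/L,\qquad\Big|\int u_{x,z}\Delta\Big|\le CA .$$

Apply (3.3) and Cauchy's formula on $|t|=k/A$. For $1\le k\le K\le L$, this gives

$$\|V_k(u_{x,z})\|_*\le k!\,(A/k)^k\exp(Ck+Ck^2/L)\le(CA)^k .$$

By (5.2) and Cauchy's formula in $z$, we get $\|\hat c_l(x)\|_*\le2^{l(\nu+1)}C^KB(x)$. Therefore

$$\Big\|\sum_{l\le\Lambda K}\hat c_l(x)\Big\|_*\le C_3^KB(x).$$

This sum depends only on the Poisson process, or the white noise, within $CH$ of $x$. Its values at points more than $2CH$ apart are independent. Hence the conditional variance of $\hat R[G]$ is at most $CHC_3^{2K}\|B\|_2^2$.

Choose $\varepsilon$ so small that $C_3^K\le n^\alpha$. Since $2^{-K}\le2n^{-\varepsilon\ln2}$, the result follows. □

**Proof of Proposition 5.2:** By homogeneity, assume $M=1$. For $0<h\le1$, let $e_h(x)$ be the error of best uniform approximation of $w$ on $[x-h,x+h]$ by polynomials of degree at most $s_0$. Put

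$$\Sigma_x(t)=t^s+\sum_{i=1}^{s_0}|u^{(i)}(x)|\,t^i .$$

Then $|u(y)-u(x)|\le\Sigma_x(|y-x|)$. Define $\ell(x)\ge0$ by $\Sigma_x(\ell(x))=|u(x)|$, and set

$$r(x)=\max(h,\ell(x)),\qquad\rho(x)=\max\Big(h,\ \max_{0\le i\le s_0}|u^{(i)}(x)|^{1/(s-i)}\Big),\qquad\delta=r/\rho .$$

These functions are continuous, and $h\le r\le\rho\le1$.

*Step 1: a pointwise bound.* We claim that

$$e_h(x)\le C\,\Sigma_x(r)^\mu(h/r)^s. \tag{5.3}$$

Suppose first that $h\le c\ell$, with $c$ small. On $[-c,c]$, the function $v\mapsto u(x+\ell v)/u(x)$ takes values in $[1/2,3/2]$ and has bounded Hölder norm of order $s$. Its $\mu$-th power therefore has bounded Hölder norm too, and Taylor's formula gives (5.3). If $h>c\ell$, then $h/r\ge c$. In this case (5.3) follows from $|u|\le2\Sigma_x(r)$ on $[x-h,x+h]$.

The term of order $i$ in $\Sigma_x(r)$ is at most $\rho^s\delta^i$, and $r^s=\rho^s\delta^s$. For $\kappa=1$ or $s\le1$, this proves

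$$\Sigma_x(r)\le C\rho^s\delta^{\min(\kappa,s)}. \tag{5.4}$$

For $\kappa=2$ and $s>1$, we use the argument behind Glaeser's inequality. Let $S=\Sigma_x(r)-r|u'(x)|$. With a suitable choice of sign,

$$0\le u(x\pm2r)\le u(x)-2r|u'(x)|+2^sS\le(1+2^s)S-r|u'(x)|.$$

Thus $\Sigma_x(r)\le CS$, and (5.4) holds again.

Since $\sigma\le s$ and $\sigma\le s\mu$, (5.3) and (5.4) give

$$e_h(x)\le C\rho^{s\mu}\delta^{\mu\min(\kappa,s)}\Big(\frac h{\rho\delta}\Big)^{\sigma}\le Ch^\sigma\delta(x)^{-\gamma}. \tag{5.5}$$

*Step 2: $\delta$ is rarely small.* We show that

$$\operatorname{Leb}\{x\in[0,1]:\delta(x)\le t\}\le Ct,\qquad0<t<1. \tag{5.6}$$

Let $x_0$ belong to this set and put $\rho_0=\rho(x_0)$. Then $\rho_0>h$, so $|u^{(k)}(x_0)|=\rho_0^{s-k}$ for some $0\le k\le s_0$. Let $J=(x_0-c_0\rho_0,x_0+c_0\rho_0)$, where $c_0$ is a small constant. Taylor's formula gives, on $J$,

$$|u^{(i)}|\le2\rho_0^{s-i}\quad(0\le i\le s_0),\qquad|u^{(k)}|\ge\rho_0^{s-k}/2,\qquad\rho\le C\rho_0 .$$

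If $k=0$, then $\Sigma_x(\rho_0)\le C|u(x)|$ on $J$, and so $\delta\ge c$ on $J$.

Suppose that $k\ge1$. By Rolle's theorem, $uu'$ has at most $2k$ zeros in $J$. For $x\in J$, let $d$ be the distance from $x$ to these zeros and to the endpoints of $J$, and suppose $d>0$. Then $|u|$ is monotone on $[x-d,x+d]$. Hence $|u|\le|u(x)|$ on one half of this interval.

The mean value theorem for a $k$-th difference on that half gives

$$d^k\rho_0^{s-k}\le C|u(x)|.$$

Since $d\le\rho_0$, all terms of $\Sigma_x(d)$ of order at least $k$ are bounded by $C|u(x)|$. It also follows that the Taylor polynomial of $u$ at $x$ of degree $k-1$ is bounded by $C|u(x)|$ on that half. Equivalence of norms on polynomials of degree less than $k$ then bounds the remaining terms. Thus $\Sigma_x(d)\le C|u(x)|$, so $\ell(x)\ge cd$ and $\delta(x)\ge cd/\rho_0$.

In both cases, $\operatorname{Leb}\{x\in J:\delta(x)\le t\}\le Ct|J|$. The compact set in (5.6) has a finite cover by such intervals in which no point is covered more than twice. All these intervals lie in $[-1,2]$. This proves (5.6).

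*Step 3: conclusion.* Take $h=\min(1,C2^{-j})$. By the vanishing moments, $|w_{j,i}|\le C2^{-j/2}e_h(x)$ for every $x$ in the cell $[i2^{-j},(i+1)2^{-j}]$. The cells of the $k$ largest coefficients have total length $k2^{-j}$. By (5.6), they contain a point where $\delta\ge ck2^{-j}$. Applying (5.5) at that point gives (5.1). □

**Proof of Lemma 5.1:** In every case, $t\mapsto\Phi(\ell t)-\ell^p\Phi(t)$ is zero or linear.

(a) We may take $\ell=1$. By the Jackson–Zygmund theorem [7], a function with bounded Hölder–Zygmund seminorm of order $a$ on an interval of bounded length is within $CK^{-a}$ of a polynomial of degree $K$. This proves case (i), with $a=p$.

In cases (ii) and (iii), the interval lies in $[1,\infty)$ or in $[0,2]$. On $[1,\infty)$, every derivative of order greater than $p$ is bounded, so any large $a$ can be used. On $[0,2]$, approximate $v\mapsto\Phi(v^2)$, which has smoothness $2p$, by an even polynomial of degree $2K$.

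(b) The function $F(v)=\Phi(v^\kappa)$ has polynomial growth and is not a polynomial. Its Fourier transform is therefore not supported by $\{0\}$. Hence there is a real Schwartz function $\varrho$, whose Fourier transform vanishes on some interval $[-v_0,v_0]$, such that $\int_{\mathbb R}F\varrho>0$. Since $\int_{\mathbb R}\varrho=0$, we may normalize so that $\varrho^+$ and $\varrho^-$ are probability densities.

Put $K'=\kappa K/v_0$. Let $\pi_1$ and $\pi_0$ be the images of these two laws under $v\mapsto\sin^\kappa(v/K')$. A polynomial of degree $K$ in this function has frequencies in $[-v_0,v_0]$, so the first $K$ moments agree. The upper bound on $\int|t|^pd\pi_i$ follows from $|\sin v|\le|v|$. Finally, by dominated convergence,

$$(K')^{\kappa p}\int\Phi\,d(\pi_1-\pi_0)=\int_{\mathbb R}F\big(K'\sin(v/K')\big)\varrho(v)\,dv\longrightarrow\int_{\mathbb R}F\varrho>0 .\qquad\square$$

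**Proof of the upper bounds in Theorems 4.1 and 4.3:** For Theorem 4.1, put $\eta=A/L$ and $N_p=\|\theta-b\|_p$. Use (3.5) with $\Phi(x,t)=|t-b(x)|^p$. Lemma 5.1(a) gives $e_K\le C\eta^p$, and

$$B(x)\le CA\big(|\theta(x)-b(x)|+A\big)^{p-1}.$$

It follows that

$$\|B\|_1\le CA(N_p+A)^{p-1},\qquad H^{1/2}\|B\|_2\le CH^{1/\max(p,2)}A(N_p+A)^{p-1}.$$

The first bound, and the second for $p\le2$, follow from Jensen's inequality. For $p>2$, use also

$$\|\theta-b\|_\infty\le\|P_{j_0}(\theta-b)\|_\infty+CA\le CH^{-1/p}N_p+CA .$$

Proposition 5.1 with a small $\alpha$ now gives

$$\|\hat T_{bas}-N_p^p\|_*\le C\eta^p+Cn^{-c}A(N_p+A)^{p-1}\le C\eta(N_p+\eta)^{p-1}.$$

For $t\ge0$, the quantity $|t^{1/p}-N_p|$ is bounded both by $|t-N_p^p|/N_p^{p-1}$ and by $|t-N_p^p|^{1/p}$. Use the first bound if $N_p\ge\eta$, and the second otherwise. In both cases the risk is at most $C\eta$.

For the entropy, Lemma 5.1(a) gives $e_K\le CA/L^2$, and $B\le CAL$. Proposition 5.1 gives the risk bound $CA/L^2$. □

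**Proof of the upper bound in Theorem 4.2:** The case $p=1$ is the upper bound of Theorem 4.1 with $b=0$. Let $p>1$. Since $1\le\|\theta\|_p\le M$, it suffices to estimate $\int|\theta|^p$. We compare (3.6) with the identity

$$\int|\theta|^p=\int\Phi(\tilde\theta)+\int w\Delta+\frac12\int\bar W\Delta^2+\int G_x(\Delta(x))\,dx .$$

*The linear term.* Since $\tilde\theta\in\Theta$, Proposition 5.2 applies to $w$ with

$$\sigma=s\min(p-1,1),\qquad\gamma=(\sigma-q+1)_+ .$$

If $p$ is regular, $w$ is a polynomial in $\tilde\theta$. Then (5.1) holds with $\sigma=s$ and $\gamma=0$ by (2.2), and we use these values.

Write $h=2^{-j}$. By (2.1), (2.2) and (3.1), the bias is at most $C\sum_jb_j$ and the variance is at most $C(n^{-1}+\sum_jv_j^2)$, where

$$b_j=h^{s+1/2}\sum_{k\le k_j}w^*_{j,k},\qquad v_j^2=n^{-1}h^{-2\nu}\sum_{k>k_j}(w^*_{j,k})^2 .$$

Put $h_*=n^{-1/D}$ and $h_\circ=n^{-1/(D-1)}$. If $h>h_*$, then $k_j=0$. If $h\le h_\circ$, then $k_j=2^j$ and $v_j=0$. Between these scales, $k_j\asymp(h_*/h)^D$. Note also that $n^{-1/2}=h_\circ^{s+\nu}$.

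Suppose that $\gamma\le1/2$. Then $w^*_{j,k}\le Ch^\sigma k^{-1/2}$, so

$$b_j\le C\min\big(n^{-1/2}h^{\sigma-\nu},\ h^{s+\sigma}\big),\qquad v_j\le C\sqrt j\,n^{-1/2}h^{\sigma-\nu}.$$

The total error is $O(n^{-1/2})$ if $\sigma>\nu$, and $O(L^2h_\circ^{s+\sigma})$ otherwise.

Suppose that $\gamma>1/2$. Then $w^*_{j,k}\le Ch^{q-1/2}k^{-\gamma}$. The levels with $h>h_*$ have no bias, and

$$\sum_{h>h_*}v_j^2\le\frac Cn\sum_{h>h_*}h^{2q-1-2\nu}\le C\big(n^{-1}+\lambda_n^2h_*^{2(s+q)}\big).$$

For $h_\circ<h\le h_*$, we have $v_j\le Ch^{s+q}k_j^{1-\gamma}$. Consequently, for all $h\le h_*$,

$$b_j+v_j\le Ch^{s+q}\sum_{k\le k_j}k^{-\gamma}.$$

If $\gamma\ge1$, this is at most $Ch^{s+q}(1+\ln(h_*/h))$, and the sum over levels is $O(h_*^{s+q})$. If $\gamma<1$, the bounds for $h_\circ<h\le h_*$ form a geometric progression, up to constants. It has $O(L)$ terms, and its end values have orders $h_*^{s+q}$ and $h_\circ^{s+\sigma}$. For $h\le h_\circ$ the bound is $Ch^{s+\sigma}$. The sum is therefore $O(h_*^{s+q}+Lh_\circ^{s+\sigma})$.

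In all cases, the error of the linear term is at most

$$C\big(n^{-1/2}+\lambda_nn^{-(s+q)/D}+L^2n^{-s\min(p,2)/(D-1)}\big),$$

and the middle term is absent for regular $p$. The last term is polynomially smaller than the first term of (4.1) if $p<2$, and than the third if $p\ge2$.

*The quadratic term.* Put $h_1=2^{-j_1}$ and $\bar\Delta=P_{j_1}\Delta=\sum_{l\le j_1-j_0}\Delta_l$. We have $\|\bar W^{(i)}\|_\infty\le C2^{j_0i}$ and $\|\Delta_l^{(i)}\|_\infty\le C2^{(j_0+l)(i-s)}$. Leibniz's rule gives

$$\|\bar W\bar\Delta\|_{(i)}\le C\sum_{j=j_0}^{j_1}2^{j(i-s)},\qquad0\le i<N. \tag{5.7}$$

With $i=\lfloor s\rfloor+1$, this yields $\|\bar W\bar\Delta-P_{j_1}(\bar W\bar\Delta)\|_2\le Ch_1^s$. The statistic $\int\bar W\hat\Delta^{[2]}\hat\Delta^{[3]}$ has mean $\int\bar W\bar\Delta^2$, and

$$\int\bar W(\Delta^2-\bar\Delta^2)=\int\bar W(\Delta-\bar\Delta)^2+2\int\big(\bar W\bar\Delta-P_{j_1}(\bar W\bar\Delta)\big)(\Delta-\bar\Delta)=O(h_1^{2s}).$$

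Write $\hat\Delta^{[i]}=\bar\Delta+\epsilon_i$. By (3.1) and (5.7),

$$\Big\|\int\bar W\bar\Delta\,\epsilon_i\Big\|_*\le Cn^{-1/2}\sum_{j=j_0}^{j_1}2^{j(\nu-s)}.$$

This is $O(n^{-1/2})$ if $s>\nu$, and $O(Lh_1^{2s+1/4})$ otherwise. Conditioning on $\epsilon_3$ and using (3.1) twice, we also obtain

$$\Big\|\int\bar W\epsilon_2\epsilon_3\Big\|_*^2\le Cn^{-1}h_1^{-2\nu}\,\mathbb E\|\epsilon_3\|_2^2\le Cn^{-2}h_1^{-4\nu-1}\le Ch_1^{4s}.$$

The error of the quadratic term is thus $O(n^{-4s/(2D-1)}+n^{-1/2})$.

*The remainder.* If $p=2$, then $G=0$. Otherwise we apply Proposition 5.1. If $p$ is regular, then $e_K=0$. If not, Lemma 5.1(a) gives $e_K\le C(A/L^\kappa)^p$, which has the order of the first term of (4.1). Taylor's formula gives

$$B\le CA^{\min(p,3)}+CA^2|W-\bar W| .$$

For $p>2$, apply Proposition 5.2 to $W$ with $\mu=p-2$, and sum (5.1) over $k$. This gives

$$\|W-\bar W\|_1\le C\sum_{j\ge j_0}2^{-j/2}\sum_k|W_{j,k}|\le CL\big(H^{s\min(p-2,1)}+H\big).$$

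Also, $W-\bar W$ is bounded. The error of $\hat R[G]$ is therefore at most

$$e_K+Cn^{-c}A^{\min(p,3)}+C\,\mathbf 1_{\{p>2\}}\,n^\alpha H^{2s+1/2}.$$

If $p<3$, then $p$ is not regular and the second term is negligible against $(A/L^\kappa)^p$. Moreover,

$$\frac{3s}{D}>\frac{4s}{2D-1},\qquad\frac{2s+1/2}{D}>\frac{4s}{2D-1}.$$

For small $\alpha$, both $A^3$ and $n^\alpha H^{2s+1/2}$ are thus negligible against the third term of (4.1). Adding the three errors completes the proof. □

**Proof of the lower bounds:** We use the method of two fuzzy hypotheses [17, Theorem 2.15] in the following form. Suppose that two priors give mixtures at total variation distance at most $1/2$. Suppose also that $T\le t$ under the first and $T\ge t+\varphi$ under the second, each with probability at least $0.9$. Then every estimator has error at least $\varphi/2$, with probability bounded below, for some parameter value.

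In the sampling models, we may replace the sample by a Poisson process of intensity $2ng$, since it contains at least $n$ points with probability tending to one. In Theorem 4.2, we may replace the norm by $T=\int|\theta|^p$.

*Base densities.* We perturb a density $f_0$ on a compact interval $J\subset(0,1)$ on which the density $g_0$ of the observations is bounded below.

For Theorem 4.1, take the given $f_0$, and choose $J$ inside the open set where $f_0>0$. In white noise, take the base signal $0$.

For Theorems 4.2 and 4.3, let $J=[1/4,1/2]$. Each step below prescribes $f_0$ on $J$, with mass less than one. We extend it to a smooth density with compact support in $(0,1)$ and positive mass on $[3/4,1]$. Only finitely many such densities are needed. We choose $M_0$ so that they all lie in $\mathcal F_m^s(M_0/2)$.

*Perturbations.* Let $\chi$ be smooth and compactly supported, with zero integral. For a centre $x_0$ and a scale $h$, put $v=(x-x_0)/h$ and $\Gamma(x)=h^\nu\chi(v)$. Assume that $\Gamma$ is supported in $J$.

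Add $-ax\Gamma'(x)$ to $f_0$ if $\beta=1$, and add $a\Gamma$ if $\beta=0$. This preserves the total mass and changes $g_0$ by $a\Gamma$. It changes $\theta$ by $a\omega$, where

$$\omega(x)=(-x)^\beta\chi^{(\nu)}(v)-\beta mh\,\chi^{(m)}(v),\qquad\int\omega=0. \tag{5.8}$$

In white noise, take $\omega=\chi(v)$.

A sum of such functions $a\omega$ on disjoint intervals, with $|a|\le\epsilon h^s$, lies in $\mathcal H^s(C\epsilon)$. Here $\epsilon$ is a small constant. If $f_0$ is bounded below on $J$, the perturbed densities therefore belong to $\mathcal F^s_m(M)$. In the two cases where it is not, we check nonnegativity separately.

Let $\mathcal L_\xi$ be the likelihood ratio of amplitude $a\xi$ against amplitude $0$. In the Poisson and Gaussian models,

$$\mathbb E_0\,\mathcal L_\xi\mathcal L_{\xi'}=e^{\iota\xi\xi'},\qquad\iota\le Cna^2h^{2\nu+1}. \tag{5.9}$$

Indeed, $\iota=2na^2\int\Gamma^2/g_0$ in the first model and $\iota=na^2\int\omega^2$ in the second. Observations on disjoint intervals are independent.

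*Step 1: Theorems 4.1 and 4.3, and the first term of (4.1).* Let $\zeta\ge0$ be a nonzero smooth function supported in $(0,1/3)$. Define a function $\chi$ supported in $(0,1)$ by

$$-\chi'(v)=\zeta(v)-2\zeta(v-1/3)+\zeta(v-2/3).$$

It has zero integral. Place a number of order $1/H$ of disjoint perturbations $\omega_k$ of scale $H$ in $J$. Give them amplitudes $a\xi_k$, where $a=\epsilon A$. Under prior $i$, let the $\xi_k$ be independent with the law $\pi_i$ of Lemma 5.1(b), now with $K=\lceil8L\rceil$.

For small $\epsilon$ we have $\iota\le L$. By (5.9), on each cell,

$$\mathbb E_0\Big(\int\mathcal L_\xi\,d(\pi_1-\pi_0)\Big)^2\le4\sum_{l>K}\frac{L^l}{l!}\le4\sum_{l>K}e^{-l}\le4n^{-8}.$$

Summing over cells, the total variation distance between the two mixtures tends to zero.

For Theorem 4.1, use case (i) of the lemma. Then

$$T=\|\theta-b\|_p^p=a^p\sum_k\alpha_k|\xi_k|^p,\qquad\alpha_k=\int|\omega_k|^p\asymp H .$$

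The two prior means of $T$ are at most $C(A/L)^p$ and differ by at least $c(A/L)^p$. The standard deviations are $O(A^pH^{1/2})$, which is negligible. Hence $T^{1/p}$ is separated by $cA/L$, and Theorem 4.1 follows.

For Theorem 4.2 with $m\ge1$, take $f_0=1$ on $J$. The same calculation, up to an additive constant in $T$, gives the separation $c(A/L)^p$.

For $m=0$ in Theorems 4.2 and 4.3, use cases (ii) and (iii), so that $\xi_k\in[0,1]$. Take $f_0=0$ on $J$. The positive and negative parts $\omega_k^\pm$ are smooth by our choice of $\chi$. Replace the base density by

$$(1-t_n)f_0+2a\sum_k\omega_k^-,$$

where $t_n=O(a)$ restores unit mass. On cell $k$, the perturbed density is

$$a\big(\xi_k\omega_k^++(2-\xi_k)\omega_k^-\big)\ge0 .$$

Its contribution to $\int\Phi(f)$ is

$$a^p\big(\alpha_k\Phi(\xi_k)+\alpha_k'\Phi(2-\xi_k)\big),\qquad\text{where now }\ \alpha_k\asymp\alpha'_k\asymp H .$$

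For the entropy there is also an affine function of $\xi_k$, of size $O(aHL)$, which has the same mean under both priors.

The function $\Phi(2-\xi)$ is smooth on $[0,1]$. By Jackson's theorem, its two means differ by less than any power of $1/K$. The means of $\int\Phi(f)$ therefore differ by at least $c(A/L^2)^p$. The standard deviations are $O(A^pLH^{1/2})$, again negligible. This proves Theorem 4.3 and the first term of (4.1).

When $p=1$, the first term of (4.1) dominates the others. From now on, $p>1$ and $\Phi(t)=|t|^p$.

*Step 2: the second term of (4.1).* We may assume $q\le\nu+1/2$, since otherwise the fourth term dominates it. If $m=0$, we may also assume $s\ge2$, since otherwise $s+q>ps$ and the first term dominates it.

Let $x_0=3/8$. On $J$, take $f_0=1+(x-x_0)^{m+1}/(m+1)!$ if $m\ge1$, and $f_0=(x-x_0)^2$ if $m=0$. Then $\theta_0=f_0^{(m)}=(x-x_0)^\kappa$ on $J$. The function $w_0(v)=\Phi'(v^\kappa)$ is positively homogeneous of degree $q-1$.

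If $q$ is not an integer, then $w_0$ is not a polynomial on $(1,2)$. If $q$ is an integer, our restrictions force $m\ge1$ and $p$ odd, so $w_0$ is not a polynomial on $(-1,1)$. In either case there is a smooth $\chi$ with zero integral, supported in the stated interval, such that $\int_{\mathbb R} w_0\chi^{(\nu)}\ne0$. Otherwise $w_0^{(\nu+1)}$ would vanish there as a distribution.

Choose the sign of $\chi$ suitably. By (5.8), the perturbation $\omega_h$ with centre $x_0$ and scale $h$ satisfies

$$\int\Phi'(\theta_0)\,\omega_h=h^q\Big((-x_0)^\beta\int_{\mathbb R} w_0\chi^{(\nu)}+O(h)\Big)\ge ch^q$$

for $h\le h_0$, a small constant. By convexity, adding $a\omega_h$ with $a>0$ increases $T$ by at least $cah^q$. If $m=0$, then $f_0\ge h^2\ge h^s$ on the support of $\omega_h$, so nonnegativity is preserved when $a\le\epsilon h^s$.

If $q<\nu+1/2$, take $h=n^{-1/D}$ and $a=\epsilon h^s$. Then $\iota\le C\epsilon^2$, so the two laws are close. The separation is $cn^{-(s+q)/D}$.

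If $q=\nu+1/2$, then $q$ is not an integer. The functions $\omega_h$, for dyadic $h\in[n^{-1/D},h_0]$, have disjoint supports. Add them all, with amplitudes

$$a_h=\epsilon(nL)^{-1/2}h^{-\nu-1/2}\le\epsilon h^s .$$

The number of scales has order $L$. The sum of the values $\iota$ is at most $C\epsilon^2$, and the separation is $c\sum_ha_hh^q\ge c\sqrt{L/n}$, as required.

*Step 3: the third term of (4.1).* On $J$, take $f_0=x^m/m!$, so that $\theta_0=1$. With $\chi$ as in Step 1, place a number of order $1/h$ of disjoint perturbations of scale $h=n^{-2/(2D-1)}$. Give them amplitudes $\pm\epsilon h^s$ with independent fair signs.

Since $\int\omega_k=0$ and $\Phi''(1)>0$, every choice of signs increases $T$ by at least $ch^{2s}$. By (5.9), the chi-square divergence of the mixture from the base law is

$$\prod_k\cosh\iota_k-1\le\exp\big(C\epsilon^4n^2h^{2D-1}\big)-1=e^{C\epsilon^4}-1 .$$

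For small $\epsilon$, this gives the lower bound $cn^{-4s/(2D-1)}$.

*Step 4: the fourth term of (4.1).* Take $f_0(x)=e^x$ on $J$. There $\Phi'(\theta_0)=pe^{(p-1)x}$, which is not a polynomial. Hence there is a smooth $u$ supported in $J$ with $\int u=0$ and $\int\Phi'(\theta_0)u^{(m)}>0$.

By convexity, the values of $T$ at $f_0$ and $f_0+\epsilon n^{-1/2}u$ differ by at least $cn^{-1/2}$. The laws of the two uncensored samples are within $C\epsilon$ in total variation, and censoring cannot increase this distance. This gives the lower bound $cn^{-1/2}$.

Steps 3 and 4 apply to regular $p$ as well. All the lower bounds are proved. □
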